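# Locked Representations: Fractional Bottlenecks in Leaky ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hamiltonian of a Leaky ResNet with weight decay provides an estimate $k^*=-2\mathcal H/\tilde L$ of the dimension of its bottleneck. We ask whether local optimality forces this estimate towards an integer as the effective depth $\tilde L$ grows, and show that it does not, however wide the network is. We construct an explicit finite task whose loss has a strict local minimum with $k^*=3708+\frac{144}{541}$, at every effective depth and every width $w\ge4096$. The mechanism is a form of rigidity: so many activations are held at the kink of the ReLU that the neurons can only be rescaled. A random version of the construction gives values of $k^*$ that are dense modulo one, at representations that also locally minimize the Cost of Identity. In particular this cost has non-stable local minima, and we exhibit one with five neurons. The fractional minima survive discretization, down to ordinary fully-connected networks.

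## 1 Introduction

Deep networks trained with weight decay tend to carry their data through a low-dimensional bottleneck. For global minimizers, the squared norm per layer is asymptotically squeezed between two notions of rank [1], and related bounds hold for ResNets [3]. Training only finds local minima, but these also seem to have an integer dimension: in the experiments of [2] their squared norm grows affinely with depth, with a slope equal to the rank of the middle layers.

Jacot and Kaiser [4] explain this through the Hamiltonian mechanics of Leaky ResNets, building on [5]. At large depth the representation spends most layers almost at rest, and the rescaled Hamiltonian approaches the *Cost of Identity* (COI) of this resting representation. For a non-negative representation the COI is essentially the rank.

Their argument for non-negativity assumes that the minimum is *stable*, meaning that it remains a local minimum when a zero neuron is appended. They leave open whether the COI has non-stable local minima. They observe none in experiments, and they show that on $N$ data points, at width $w>N(N+1)$, any such minimum is joined to a saddle at constant COI. This suggests that depth and width alone might make the dimension an integer.

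Spurious minima of ReLU networks have been studied extensively. They exist for shallow networks [6], also under norm minimization [7], and they can survive the splitting of neurons [8]. For the hinge loss, local minima are either flat or lie on kinks [9]. The deep constructions of [10, 11] have no weight decay and keep the neurons in affine pieces of the activation. None of these results says which costs per layer a local minimum can sustain at arbitrary depth.

This paper shows that **a bottleneck can have a fractional dimension**. We identify a class of *locked* representations and prove that they give strict local minima at every depth, and at every width from their own onwards (Theorem 3). We then construct an explicit one with non-integer COI (Theorem 4), and show that the fractional parts that occur are dense (Theorem 5).

## 2 Leaky ResNets

We use the model of [4]. Let $\sigma$ apply the ReLU $[\cdot]_+$ entrywise and append a row of ones. The activations $A_p\in\mathbb R^{w\times N}$ and the loss are
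$$\partial_pA_p=-\tilde LA_p+W_p\sigma(A_p),\quad A_0=X,\qquad \mathcal L(W)=\frac1N\|Y-A_1\|^2+\frac{\lambda}{2\tilde L}\int_0^1\|W_p\|^2dp .$$
Matrix norms and scalar products are Frobenius, and local minima refer to the $L^2$ norm on the weights. The momenta $B_p$ follow the backward pass from $B_1=\frac2{\lambda N}(Y-A_1)$, and the Hamiltonian is
$$\mathcal H=\frac{\tilde L}2\|B_p\sigma(A_p)^T\|^2-\tilde L\langle B_p,A_p\rangle .$$
Finally $\mathrm{COI}(A)=\min\{\|W\|^2:W\sigma(A)=A\}$, which is infinite if there is no such $W$. We write $M_j$ for the $j$-th row of a matrix $M$, and $\odot$ for the entrywise product.

### 2.1 Resting States and Their Symmetries

Fix an $n\times n$ matrix $M$ and set $V=I-M$. A vector $s\ge0$ is a *resting state* if $Ms\ge0$ and $Ms$ vanishes on the support of $s$. If the columns $s_i$ of $S$ are resting states, then
$$A=VS=S-Z,\qquad Z=MS,$$
satisfies $[A]_+=S$. So $A$ stays constant under the weights $\tilde L(V,0)$. Two operations preserve this structure.

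**Rescaling:** For positive diagonal $D,D'$, the vector $Ds$ is a resting state of $D'MD^{-1}$.

**Splitting:** A *splitting* is a matrix $U\in\mathbb R^{w\times n}$ with $U^TU=I$ in which each row has a single non-zero entry, which is positive. It replaces each neuron by scaled copies, and $UA$ stays constant under $\tilde L(UVU^T,0)$. Splittings exist for every $w\ge n$.

### 2.2 A Non-stable Minimum of the Cost of Identity

The zeros of a copositive matrix are resting states, a link familiar from threshold-linear networks [12]. The classical Horn matrix [13] already answers the question left open in [4].

**Proposition 1.** *There is a local minimum $A\in\mathbb R^{5\times15}$ of the COI that has negative entries. Its rank is $5$ and its COI is $4$.*

It is non-stable, since stable minima are non-negative [4, Proposition 2]. However, its value is still an integer. Moreover a minimum of the COI need not give a minimum of $\mathcal L$, because the network can also use deformations that vary with $p$. We need a stronger mechanism.

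## 3 Fractional Bottlenecks in Representation Geodesics

### 3.1 Locking

An activation equal to zero sits at the kink of the ReLU. If the momenta have the right signs, moving it in either direction increases the loss at first order, so it acts as a constraint in every layer. We ask for enough of these constraints to leave only the rescalings free.

**Definition 2.** Let $M$ be symmetric and let the columns of $S\in\mathbb R^{n\times N}$ be resting states. The representation $A=VS$ is *locked* if:

- **(L1)** There is $m\in(0,1)$ with $M_{jj}=\|M_j\|^2=m$ for all $j$, and both $M\odot M$ and $V\odot V$ are positive definite.
- **(L2)** There is $B\in\mathbb R^{n\times N}$ with $BS^T=V$, $B\mathbf 1=0$, and
$$B_{ji}=0\ \text{ if }A_{ji}<0,\qquad (MB)_{ji}=0\ \text{ if }A_{ji}>0,\qquad B_{ji}<0<(MB)_{ji}\ \text{ if }A_{ji}=0 .$$
- **(L3)** For each $j$, the vectors $(s_i,1)$ with $A_{ji}=0$ span $\{e_j,M_j\}^\perp\times\mathbb R$.

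Here (L2) supplies the momenta, (L3) says that there are enough kinks, and (L1) says that rescaling does not pay.

**Theorem 3.** *Let $A$ be locked, let $0<\lambda\le\frac2N\min_j\|S_j\|^2$, and let $U$ be a splitting of any width $w\ge n$. Consider the task*
$$X=UA,\qquad Y=U\left(A+\tfrac{\lambda N}2B\right).$$
*For every $\tilde L>0$, the constant weights $W^*_p=\tilde L(UVU^T,0)$ are a strict local minimum of $\mathcal L$. Along this minimum $A_p=UA$, $B_p=UB$, and*
$$-\frac2{\tilde L}\mathcal H=\mathrm{COI}(A_p)=\frac{\|W^*_p\|^2}{\tilde L^2}=\kappa,\qquad \kappa:=n(1-m).$$

Neither the task nor $\lambda$ depends on $\tilde L$. The momenta are bounded and the path has length zero, so the boundedness assumptions behind the separation of timescales in [4] all hold. The number of data points does not depend on $w$, so the minimum is strict even when $w>N(N+1)$.

*Remark.* Paths that are optimal because they admit almost no deformations are known in sub-Riemannian geometry as rigid curves and abnormal minimizers [14, 15]. The use of a multiplier with strict signs to turn inequalities into constraints is borrowed from the theory of tensegrities [16].

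### 3.2 An Explicit Example

Let $\Gamma$ be an $\mathbb F_2$-vector space with $n$ elements. We index the neurons by the linear forms $x:\Gamma\to\mathbb F_2$. The characters $\chi_\theta(x)=(-1)^{x(\theta)}$, for $\theta\in\Gamma$, form an orthogonal basis of $\mathbb R^n$. Given $R\subset\Gamma\setminus\{0\}$ of size $r$, define
$$\bar M\chi_\theta=\mu(\theta)\chi_\theta,\qquad \mu(\theta)=\begin{cases}5&\theta=0,\\-3&\theta\in R,\\1&\text{otherwise.}\end{cases}$$
We take $M=\zeta\bar M$, where $\zeta=\sum\mu/\sum\mu^2$ minimizes $\|I-\zeta\bar M\|$. Then
$$\zeta=\frac{n-4r+4}{n+8r+24},\qquad \kappa=\|V\|^2=n-\frac{(n-4r+4)^2}{n+8r+24}.\tag{1}$$

**Boards:** A *board* is a pair of two-dimensional subspaces $H_1,H_2\subset\Gamma$ in direct sum, such that $\mu=1$ on the six non-zero elements of $H_1\cup H_2$ and $\mu=-3$ on the other nine non-zero elements of $H_1\oplus H_2$. Place the neuron $x$ in row $x|_{H_1}$ and column $x|_{H_2}$ of a $4\times4$ array. Rows and columns are numbered $0,\dots,3$, with $0$ for the zero form. On functions of the cell, $\bar M$ acts as "row sum plus column sum minus three times the entry", since this operator has the same eigenvalues on the sixteen characters. For instance
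$$s=\begin{pmatrix}0&0&0&0\\0&0&1&1\\0&1&0&0\\0&1&0&0\end{pmatrix},\qquad \bar Ms=\begin{pmatrix}0&2&1&1\\2&4&0&0\\1&0&2&2\\1&0&2&2\end{pmatrix}.$$
So $s$ is a resting state, and exactly the neurons of the corner cell $(0,0)$ are at the kink. Permuting the last three rows and the last three columns gives nine such states. We call these states, and their translates under $x\mapsto x+x_0$, *corner states*.

It remains to choose a sparse set $R$ that contains many boards. Among the non-zero $2\times2$ matrices over $\mathbb F_2$, six are invertible and nine have rank one. This suggests the following choice.

**Theorem 4.** *Let $q\ge8$ be a power of two, let $\Gamma=\mathbb F_q^{2\times2}$, and let $R$ be the set of rank-one matrices, so that $n=q^4$ and $r=(q+1)^2(q-1)$. Then $M$ has a locked representation of rank $n$ with negative entries, to which Theorem 3 applies for every $\lambda\in(0,\frac12]$. For $q=8$,*
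$$n=4096,\qquad \kappa=3708+\frac{144}{541}.$$

Since $\kappa\le\|I-\bar M\|^2=16(r+1)=O(n^{3/4})$, the Hamiltonian can also underestimate the rank of the representation by an arbitrarily large factor.

### 3.3 Absence of Quantization

A random choice of $R$ shows that no weaker form of integrality holds modulo one, either for the network or for the COI.

**Theorem 5.** *There is a family of locked representations, each with negative entries and each a local minimum of the COI, whose values $\kappa$ are dense modulo $1$.*

Our tasks are very symmetric, but the minima do not depend on this.

**Proposition 6.** *In the setting of Theorem 3, fix $\tilde L$ and $\epsilon>0$. Every task sufficiently close to $(X,Y)$ has a local minimum within $\epsilon$ of $W^*$, at which $-2\mathcal H/\tilde L$, evaluated at $p=1$, is within $\epsilon$ of $\kappa$.*

*Proof.* Take a closed ball around $W^*$ on which $W^*$ is the only minimizer. The dynamics are affine in the weights, so $A_1$ is continuous in $(W,X)$ for the weak topology on this ball. Each perturbed loss therefore has a minimizer in the ball. As the task tends to $(X,Y)$, these minimizers converge weakly to $W^*$ and their losses converge. Hence their norms converge, and the convergence is strong. They are thus eventually interior, and $A_1$ and $B_1$ converge. ∎

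## 4 Discretized Networks

The discretization in [4] takes steps $\rho_1,\dots,\rho_L>0$ with sum $1$, sets
$$A_{\ell}=(1-\rho_\ell\tilde L)A_{\ell-1}+\rho_\ell W_\ell\sigma(A_{\ell-1}),$$
and replaces the integral in $\mathcal L$ by $\sum_\ell\rho_\ell\|W_\ell\|^2$.

**Proposition 7.** *The weights of Theorem 3 are a strict local minimum of the discretized loss whenever $\rho_\ell\tilde L<1$ for all $\ell$. If $w=n$, it suffices that $\rho_\ell\tilde L\le1$.*

The case $\rho_\ell\tilde L=1$ is an ordinary fully-connected ReLU network with inputs $S$, weights $W_\ell/\tilde L$ and weight decay $\lambda/2$. So on one fixed task, such networks of width $4096$ have at every depth $L$ a strict local minimum of squared norm exactly $(3708+\frac{144}{541})L$.

## 5 Conclusion

Local optimality, large depth and large width do not together force a bottleneck to have an integer dimension. The stability assumption of [4] therefore cannot be replaced by a lower bound on the width.

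Our statements are local. The neighborhood in Theorem 3 may shrink as $\tilde L$ grows, and the inputs enter through a fixed embedding $U$ that uses every neuron. We make no claim about global minimizers, or about how often gradient descent finds these minima.

## A Proofs

### A.1 Cost of Identity

*Proof of Proposition 1.* Index the neurons by $\mathbb Z_5$, and let $M$ be the circulant matrix with first row $\frac15(1,-1,1,1,-1)$. Then $M(e_j+e_{j+1})=\frac25e_{j+3}$. Take the fifteen resting states
$$u(e_{j-1}+e_j)+v(e_j+e_{j+1}),\qquad j\in\mathbb Z_5,\quad (u,v)\in\{(1,1),(1,2),(2,1)\}.$$
Each column of $A=VS$ has three positive and two negative entries. The matrix $\sigma(A)$ has full row rank, and $V$ is invertible since the eigenvalues of $M$ are $\frac15$ and $\frac15(1\pm\sqrt5)$. So $A$ has rank $5$ and $\mathrm{COI}(A)=\|V\|^2=4$.

Let $A'$ be close to $A$ with finite COI. Then $(I-M',\beta'):=A'\sigma(A')^+$ is close to $(V,0)$. Each column $s'$ of $[A']_+$ satisfies $M's'=\beta'$ on its support. Taking differences, each principal block of $M'$ on three consecutive indices has a two-dimensional kernel, hence rank one.

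Write $(M'_{j,j+1}/M'_{jj})^2=e^y\pi_{j+1}/\pi_j$, with $y$ close to $0$ and $\pi$ a probability vector close to uniform. The rank-one conditions give $(M'_{j,j+k}/M'_{jj})^2=e^{ky}\pi_{j+k}/\pi_j$ for $|k|\le2$. Bounding each row by the distance from $e_j$ to the line $\mathbb RM'_j$, we get
$$\|I-M'\|^2\ge5-F(y,\pi),\qquad F(y,\pi)=\sum_j\frac{\pi_j}{\sum_{|k|\le2}e^{ky}\pi_{j+k}} .$$
For every $\pi$ we have $F(0,\pi)=1$ and $\partial_yF(0,\pi)=-\sum_{j,k}k\pi_j\pi_{j+k}=0$. At $y=0$ and uniform $\pi$ we have $\partial_y^2F=-2$. Hence $F\le1$ nearby. ∎

### A.2 Locking

*Proof of Theorem 3 and Proposition 7.* Put $V^*=UVU^T$. By (L1), $e_j=V_j+M_j$ is an orthogonal decomposition with $\|V_j\|^2=1-m$. In particular $e_j$ and $M_j$ are independent, and $\|V^*\|^2=\kappa$.

By (L2), $UB\,\sigma(UA)^T=(V^*,0)$. This matrix maps $\sigma(UA)$ to $UA$ and its rows lie in the column space of $\sigma(UA)$, so $\mathrm{COI}(UA)=\kappa$. The constant $B_p=UB$ solves the backward pass if the slope of the ReLU at a zero entry is taken to be $B_{ji}/(B-MB)_{ji}\in(0,1)$. Since $\langle B,A\rangle=\langle BS^T,V\rangle=\kappa$, we get $\mathcal H=-\tilde L\kappa/2$.

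We now prove minimality. Use the time $t=\tilde Lp\in[0,T]$, where $T=\tilde L$. In the discrete case, a dot denotes the forward difference with step $h=\rho_\ell\tilde L$, and $\int$ denotes the sum weighted by these steps. In the continuous case we set $h=0$.

**(1) An exact expansion.** Write $W=\tilde L(V^*+E,\beta)$, $A_t=UA+\Delta$ and $[A_t]_+=US+\Sigma$. Then $\Delta_0=0$ and
$$\dot\Delta=-\Delta+V^*\Sigma+EUS+\beta\mathbf 1^T+E\Sigma.\tag{2}$$
Let $\epsilon^2=\int(\|E\|^2+\|\beta\|^2)$ be small. By Grönwall's inequality, $\sup_t\|\Delta\|$ and $\|\dot\Delta\|_{L^2}$ are $O(\epsilon)$. So $\Sigma$ equals $\Delta$, $0$ and $[\Delta]_+$ on the positive, negative and zero entries of $UA$ respectively. By (L2), there is $c>0$ such that
$$\Pi:=\langle UB,\Delta-V^*\Sigma\rangle=\langle UB,\Delta-\Sigma\rangle+\langle UMB,\Sigma\rangle\ge c\sum_{(UA)_{ki}=0}|\Delta_{ki}| .$$
Pairing (2) with $UB$ gives $\langle UB,\Delta_T\rangle=\int(\langle V^*,E\rangle+\langle UB,E\Sigma\rangle-\Pi)$. Substituting this into the loss,
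$$\frac2\lambda\big(\mathcal L(W)-\mathcal L(W^*)\big)=\frac2{\lambda N}\|\Delta_T\|^2+\epsilon^2-2\int\langle UB,E\Sigma\rangle+2\int\Pi.\tag{3}$$

**(2) Blow-up.** Suppose that (3) is non-positive along a sequence with $0<\epsilon\to0$. Then $\int\Pi=O(\epsilon^2)$. Divide $E,\beta,\Delta,\Sigma$ by $\epsilon$, and pass to a subsequence along which the first two converge weakly and the last two uniformly. We keep the same letters for the limits.

The limit $\Delta$ vanishes on the zero entries of $UA$ at all times, so $\Sigma$ is the restriction of $\Delta$ to the positive entries. Equation (2) holds without its last term. Moreover $\int\|E\|^2\le1$ and
$$\frac2{\lambda N}\|\Delta_T\|^2+1-2\int\langle UB,E\Sigma\rangle\le0.\tag{4}$$
We will show that $\Sigma=0$, which contradicts (4).

**(3) Only rescalings remain.** For a neuron $k\le w$, let $j=j(k)$ be the neuron that it copies, and let $u_k=U_{kj}$. For $\phi\in\mathbb R^w$ write $\Phi=\operatorname{diag}\phi$ and $\bar\Phi=U^T\Phi U=\operatorname{diag}\bar\phi$. We can decompose
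$$EU=(\dot\Phi+\Phi)U-UV\bar\Phi-\Psi UM+F,$$
with $\phi(0)=0$, $\Psi$ diagonal, and $F_k\perp e_j,M_j$. Indeed, it suffices that $\dot\phi_k+\phi_k$ and $-\Psi_{kk}$ be the coefficients of the projection of $(EU)_k/u_k+V_j\bar\Phi$ onto $\operatorname{span}(e_j,M_j)$. This is a linear evolution equation for $\phi$.

Let $\dot\Theta+\Theta=\Psi$ with $\Theta_0=0$. Put $\Delta'=\Delta-\Phi US+\Theta UZ$, and let $\Sigma'=\Sigma-\Phi US$ be its restriction to the positive entries. Then
$$\dot\Delta'=-\Delta'+V^*\Sigma'+FS+\beta\mathbf 1^T .$$
On a zero entry $(k,i)$ both $\Delta'$ and $\dot\Delta'$ vanish, so $\langle F_k,s_i\rangle+\beta_k=-(V^*\Sigma')_{ki}$. By (L3), $\|F\|+\|\beta\|\le C\|\Delta'\|$. Hence $\|\dot\Delta'\|\le C'\|\Delta'\|$, and since $\Delta'_0=0$ we get $\Delta'=0$. Thus $F=0$ and $\Sigma=\Phi US$.

**(4) Rescalings do not pay.** We now have $\langle UB,E\Sigma\rangle=\langle V^*\Phi,E\rangle$, so
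$$\|E\|^2-2\langle UB,E\Sigma\rangle=\|E-V^*\Phi\|^2-\|V^*\Phi\|^2\ge\|EU-UV\bar\Phi\|^2-(1-m)\|\Phi U\|^2.\tag{5}$$
Let $Q=(M\odot M)/m$. It is symmetric, stochastic and positive definite, so $Q-Q^2\succeq0$. The component of the $k$-th row of $EU-UV\bar\Phi$ orthogonal to $M_j$ is
$$u_k\big[(\dot\phi_k+\phi_k-2\bar\phi_j)V_j+2g_j\big],\qquad g_j=M_j\bar\Phi-(Q\bar\phi)_jM_j .$$
We have the three identities
$$\langle V_j,g_j\rangle=m(\bar\phi-Q\bar\phi)_j,\qquad\sum_j\|g_j\|^2=m\big(\|\bar\phi\|^2-\|Q\bar\phi\|^2\big),\qquad\sum_ku_k^2(\phi_k-2\bar\phi_j)^2=\|\Phi U\|^2 .$$
Expanding the squares and using $V\odot V=(1-2m)I+mQ$, the right side of (5) is at least
$$(1-m)\|\dot\Phi U\|^2+2\mathcal R(\phi,\dot\phi)+4m\langle\bar\phi,(Q-Q^2)\bar\phi\rangle,$$
where $\mathcal R$ is the symmetric bilinear form
$$\mathcal R(\phi,\phi')=(1-m)\langle\Phi U,\Phi'U\rangle-2\langle\bar\phi,(V\odot V)\bar\phi'\rangle .$$

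The time derivative of $\mathcal R(\phi,\phi)$ is $2\mathcal R(\phi,\dot\phi)+h\mathcal R(\dot\phi,\dot\phi)$. The non-negative matrix $V\odot V$ has row sums $1-m$, and $\|\bar\phi\|\le\|\Phi U\|$, so $\mathcal R(\phi,\phi)\ge-\|\Phi U\|^2$. The assumption on $\lambda$ gives
$$\frac2{\lambda N}\|\Delta_T\|^2\ge\frac2{\lambda N}\|\Phi_TUS\|^2\ge\|\Phi_TU\|^2,$$
which absorbs the boundary term. So (4) implies
$$\int\Big[(1-h)(1-m)\|\dot\Phi U\|^2+2h\big\langle\dot{\bar\phi},(V\odot V)\dot{\bar\phi}\big\rangle\Big]\le0 .$$
This forces $\dot\phi=0$ when $h<1$, and also when $h\le1$ and $w=n$. Hence $\phi=0$ and $\Sigma=0$. ∎

### A.3 Boards

We return to the matrices of Section 3.2. A matrix commutes with the translations of the neurons exactly when it is diagonal in the basis $\chi_\theta$.

**Lemma 8.** *Suppose that $r\ge2\sqrt n$, that $n>7r+1$, and that $n-8r-24+16|R\cap(R+\psi)|>0$ for all $\psi\ne0$. Then (L1) holds, $V$ is invertible, and the eigenvalues of $Q=(M\odot M)/m$ on $\mathbf 1^\perp$ lie in $(0,1)$.*

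*Proof.* By (1), $\frac15<\zeta<1$, so $V$ is invertible. Also $M_{jj}=\zeta\sum\mu/n=\zeta^2\sum\mu^2/n=\|M_j\|^2$, and this number lies in $(0,1)$.

The eigenvalue of $Q$ on $\chi_\psi$ is $\sum_\theta\mu(\theta)\mu(\theta+\psi)/\sum\mu^2$. For $\psi\neq0$ it is less than $1$, because $\mu(\psi)\ne\mu(0)$. It is positive, because
$$\sum_\theta\mu(\theta)\mu(\theta+\psi)=n-8r+8+16|R\cap(R+\psi)|-32\cdot\mathbf 1_R(\psi).$$

Likewise, the eigenvalues of $V\odot V$ are $\frac1n\sum_\theta(1-\zeta\mu(\theta))(1-\zeta\mu(\theta+\psi))$. The terms with $\theta\in\{0,\psi\}$ are each at least $-16$. The others are at least $(1-\zeta)^2\ge(4r/n)^2\ge64/n$. So these eigenvalues are positive too. ∎

Call $\theta,\theta'$ *partners* if they are non-zero elements of the two subspaces of a board. We will use the equations
$$\xi(\theta)+\xi(\theta')=\xi(0)+\xi(\theta+\theta')\qquad\text{for all partners }\theta,\theta',\tag{6}$$
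for functions $\xi:\Gamma\to\mathbb R$. They imply an **exchange rule**: if $\theta_1+\theta_2=\eta_1+\eta_2$ and each $\theta_a$ is a partner of each $\eta_b$, then $\xi(\theta_1)=\xi(\theta_2)$. Indeed, (6) gives $\xi(\theta_1)+\xi(\eta_1)=\xi(\theta_2)+\xi(\eta_2)$ and $\xi(\theta_1)+\xi(\eta_2)=\xi(\theta_2)+\xi(\eta_1)$.

**Lemma 9.** *Let $\mathcal F$ be a finite translation-invariant family of resting states $s$ for which $Vs$ has no zero entry. Let the columns of $S$ be all corner states, the states of $\mathcal F$, and the doubles of all these. Let $B^0$ equal $-1$ on the zero entries of $A=VS$ and $0$ elsewhere.*

*(a) The matrix $V-B^0S^T$ is orthogonal to $M$. If it is a linear combination of the $s_is_i^T$, then (L2) holds.*

*(b) If the solutions of (6) form a space of dimension at most two, then (L3) holds.*

*Proof.* (a) We have $\langle V,M\rangle=0$ and $\langle B^0S^T,M\rangle=\langle B^0,Z\rangle=0$. If $o$ is the indicator of the corner cell of a corner state, then $\bar Mo$ equals $-1$ on that cell and $0$ on the support of the state. So for any coefficients $c_i$, the matrix $B=B^0+S\operatorname{diag}(c)$ satisfies the sign conditions of (L2).

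Choose $c$ with $BS^T=V$. By averaging we may take $c$ translation-invariant, and then $B\mathbf 1$ is a constant vector. Adding $4t$ to the coefficient of $s$ and $-t$ to that of $2s$ leaves $BS^T$ unchanged and adds $2ts$ to $B\mathbf 1$. Doing this for all translates of one state, we obtain $B\mathbf 1=0$.

(b) By translation invariance we only consider the neuron $x=0$. The nine corner states of a board with corner $(0,0)$ span all functions supported on the lower right $3\times3$ block. Indeed, they are the columns of $J\otimes I+I\otimes J-2I$, where $J$ is the $3\times3$ matrix of ones, and this matrix has eigenvalues $4,1,-2$.

Their span thus contains $(1-\chi_\theta)(1-\chi_{\theta'})$ for partners $\theta,\theta'$ in that board. So if $f$ is orthogonal to all $s_i$ with $A_{0i}=0$, then $\xi(\theta)=\langle f,\chi_\theta\rangle$ solves (6). Such $f$ form a space of dimension at most two, which contains the independent vectors $e_0$ and $M_0$. Hence these $s_i$ span $\{e_0,M_0\}^\perp$, and the doubles supply the last coordinate in (L3). ∎

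When (L2) holds and $V$ is invertible, $V=BS^T$ shows that $S$ and $A$ have rank $n$. The corner states give $A$ negative entries.

*Proof of Theorem 4.* **(L1).** If $\psi$ has rank one, then $R\cap(R+\psi)$ contains the $q^2-2$ other non-zero matrices with the same image. If $\psi$ is invertible, it contains the $q^2+q$ products of $\psi$ with a rank-one projection. So the last quantity in Lemma 8 is at least $q^3(q-8)+8q^2+8q-48>0$. The other two conditions follow from $r=q^3+q^2-q-1$ and $q\ge8$.

**(L2).** The translations and the maps $\theta\mapsto g\theta g'$, with $g,g'$ invertible, generate a group $G$ of permutations of the neurons. This group preserves $M$ and the set of corner states. A $G$-invariant matrix has one eigenvalue for each rank $0,1,2$, so the invariant matrices orthogonal to $M$ form a plane.

Choose a subspace $H$ with eight elements inside $\mathbb F_q\theta$, for some $\theta\in R$. On functions that are constant on the cosets of $H^\perp$, we have $\bar Mf=-3f+8\operatorname{mean}(f)$. So the indicator $s$ of three of these cosets satisfies $\bar Ms=3(\mathbf 1-s)$. Let $\mathcal F$ be its $G$-orbit.

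The sums $\sum ss^T$ over the corner states and over $\mathcal F$ both lie in the plane above. They are independent, since the ratio of the eigenvalue on $\mathbf 1$ to the trace is $\frac14$ for the first and $\frac38$ for the second. The matrix $V-B^0S^T$ lies in the same plane, so Lemma 9(a) applies.

**(L3).** Let $\theta$ be invertible and $\nu\ne0$ nilpotent. In a basis where $\nu=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$, put $\omega=\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$ and $K=\{0,I,\omega,\omega^2\}$. The subspaces $K$ and $(I+\nu)K$ together contain the six invertible elements of $\mathbb F_2^{2\times2}$. So $\theta K$ and $\theta(I+\nu)K$ form a board, and $\theta$ is a partner of $\theta(I+\nu)$.

It follows that the matrices $\theta(I+u\nu)$, for $u\in\mathbb F_q$, are pairwise partners. Let $\xi$ solve (6). The exchange rule, applied to $u=0,1$ and $u=v,v+1$ with $v\notin\mathbb F_2$, gives $\xi(\theta)=\xi(\theta(I+\nu))$. The matrices $I+\nu$ generate $SL_2(\mathbb F_q)$, so $\xi(\theta)=\gamma(\det\theta)$ on invertible matrices, for some function $\gamma$.

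Now (6) gives $\xi(\theta\nu)=2\gamma(\det\theta)-\xi(0)$. Every rank-one matrix can be written as $\theta\nu$ with any prescribed non-zero value of $\det\theta$. So $\gamma$ is constant, $\xi$ is determined by two numbers, and Lemma 9(b) applies.

Finally, each column of $S$ has mean square at least $\frac14$, and all rows have the same norm. Hence $\frac2N\|S_j\|^2\ge\frac12$. For $q=8$ we have $r=567$, and (1) gives $\kappa=4096-1832^2/8656=3708+\frac{144}{541}$. ∎

### A.4 Random Spectra

Let $n$ be a large power of two and let $n/32\le r\le n/16$. We claim that some $R$ of size $r$ has the following **extension property**: for every subspace $\Lambda$ of dimension at most $4$ and every $f:\Lambda\to\{1,-3\}$, there is $\eta\notin\Lambda$ with $\mu(\eta+\cdot)=f$ on $\Lambda$.

To see this, put each non-zero element in $R$ independently with probability $r/(n-1)$. For given $(\Lambda,f)$, fixed representatives of the non-trivial cosets succeed independently, each with probability at least $32^{-16}$. So the property fails with probability at most $2^{16}n^4(1-32^{-16})^{n/16-1}<1/n$. On the other hand $r$ is the mode of $|R|$, so $|R|=r$ has probability at least $1/n$. We fix such an $R$.

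Call a two-dimensional subspace $H$ *good* if $\mu$ takes the values $5,-3,-3,1$ on it. Call a coset $C$ of a good subspace *balanced* if $\sum_C\mu=0$.

**Lemma 10.** *Fix $\psi\in\Gamma$. If $\xi:\Gamma\to\mathbb R$ sums to zero over every coset $C$ such that $C$ and $C+\psi$ are balanced, then $\xi$ is a linear combination of $\mu$ and $\mu(\cdot+\psi)$.*

*Proof.* Give $\theta$ the color $c(\theta)=(\mu(\theta),\mu(\theta+\psi))$, and call $\theta$ regular if $\theta\notin\{0,\psi\}$. By the extension property, the colors of regular points are all of $\{1,-3\}^2$ if $\psi\ne0$, and its diagonal if $\psi=0$.

Let $\theta$ and $\theta+\delta$ be distinct regular points of the same color $c_0$. Choose regular colors $c_1,c_2,c_3$ with $c_0+c_1+c_2+c_3=0$. Applying the extension property twice, starting from $\operatorname{span}(\theta,\delta,\psi)$, we find $\eta_1,\eta_2$ and $\eta_3=\eta_1+\eta_2$ such that for $k=1,2,3$ and $e\in\{0,\delta\}$,
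$$\mu(\eta_k+e)=(-3,-3,1)_k,\qquad c(\theta+\eta_k+e)=c_k .$$
These prescriptions concern distinct points unless $\psi\in\{0,\delta\}$. In that case $c_0$ is diagonal, and they are consistent if we choose all the $c_k$ diagonal.

Put $\eta_0=0$. Then $\xi$ sums to zero over $\{\theta+\eta_k\}_{k=0}^3$, and also over the sets obtained by adding $\delta$ to two of these four points. So the differences $d_k=\xi(\theta+\eta_k+\delta)-\xi(\theta+\eta_k)$ satisfy $d_k+d_l=0$ for all $k\ne l$, and they all vanish. Hence $\xi=g\circ c$ on regular points, for some function $g$.

The same construction with $\delta=0$ realizes every zero-sum quadruple of regular colors. This gives $g(-3,-3)=-3g(1,1)$ and, if $\psi\neq0$, $g(1,-3)+g(-3,1)=-2g(1,1)$. So $g$ is the restriction of a linear form. After subtracting this form, $\xi$ vanishes at all regular points.

Finally, the extension property gives a good $H$ with $\psi+H$ balanced and $\psi\notin H\setminus\{0\}$. Summing over $H$ and over $\psi+H$ gives $\xi(0)=\xi(\psi)=0$. ∎

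*Proof of Theorem 5.* **(1) Locking.** Lemma 8 gives (L1). Let $H$ be good and let $P$ be a coset of $H^\perp$. Then $\bar M\mathbf 1_P$ equals $0$ on $P$ and $1,1,3$ on the other three cosets. On $P$, the function $\bar M(\chi_\theta\mathbf 1_P)$ equals $\chi_\theta$ times the mean of $\mu$ over $\theta+H$. So it vanishes on $P$ when $\theta+H$ is balanced.

Let $\mathcal F$ consist of all the $\mathbf 1_P$ and all the $(1\pm\epsilon\chi_\theta)\mathbf 1_P$ with $\theta+H\neq H$ balanced. For small $\epsilon$, this family is allowed in Lemma 9. Summing $ss^T$ over the translates of one of its states gives a matrix with eigenvalues proportional to $\mathbf 1_H$ or to $\mathbf 1_H+\epsilon^2\mathbf 1_{\theta+H}$. By Lemma 10 with $\psi=0$, these span all translation-invariant matrices orthogonal to $M$. This gives (L2).

By two uses of the extension property, $\theta$ and $\theta'$ are partners whenever $\mu(\theta)=\mu(\theta')=1$ and $\theta+\theta'\in R$. Given distinct $\theta_1,\theta_2$ in $\{\mu=1\}$, choose $\eta$ such that $\mu=1$ at $\eta$ and $\eta+\theta_1+\theta_2$, and $\mu=-3$ at $\eta+\theta_1$ and $\eta+\theta_2$. The exchange rule then shows that any solution of (6) is constant on $\{\mu=1\}$. Each element of $R$ is a sum of two elements of this set, again by the extension property. So a solution is determined by two numbers, which gives (L3).

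**(2) Local minimality of the COI.** Suppose that $A'\to A$ with $\mathrm{COI}(A')<\kappa$. Thanks to the doubles, $\sigma(A)$ has full row rank, so $(I-M',\beta'):=A'\sigma(A')^+\to(V,0)$. The columns coming from $\mathcal F$ and their doubles keep their signs, and their positive parts satisfy $M's'=\beta'$ on their support $P$. Taking differences, each $v=\chi_\theta\mathbf 1_P$ with $\theta+H$ balanced is a limit of vectors $v'$ supported on $P$ with $M'v'=0$ on $P$.

Let $\mathcal T=\{\Psi M+M\Phi:\Psi,\Phi\text{ diagonal}\}$. By the implicit function theorem, there are diagonal $D_1,D_2\to I$ such that $M''=D_1M'D_2$ satisfies $M''-M\perp\mathcal T$. Suppose that $M''\ne M$ infinitely often, and let $E\perp\mathcal T$ be a limit point of $(M''-M)/\|M''-M\|$.

For two vectors $v,\tilde v$ as above with the same $P$, we have $\langle\tilde v,(M''-M)D_2^{-1}v'\rangle=0$, because both $M'v'$ and $M\tilde v$ vanish on $P$. Hence $\langle\tilde v,Ev\rangle=0$. For $P=x+H^\perp$ and balanced cosets $C,C'$ of $H$, this reads
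$$\sum_{\theta\in C,\ \theta'\in C'}\chi_{\theta+\theta'}(x)\,\langle\chi_{\theta'},E\chi_\theta\rangle=0 .$$
Since $x$ is arbitrary, each function $\xi_\psi(\theta)=\frac1n\langle\chi_{\theta+\psi},E\chi_\theta\rangle$ satisfies the hypothesis of Lemma 10. So $\xi_\psi=a_\psi\mu+b_\psi\mu(\cdot+\psi)$. This means that $E=\Psi M+M\Phi$, with $\zeta\Psi=\operatorname{diag}\sum a_\psi\chi_\psi$ and $\zeta\Phi=\operatorname{diag}\sum b_\psi\chi_\psi$, contradicting $0\neq E\perp\mathcal T$.

Thus eventually $M'=D_1^{-1}MD_2^{-1}$. Let $d$ be the diagonal of $D_2^{-2}$, normalized so that $d=\mathbf 1+y$ with $y\perp\mathbf 1$. Bounding each row by the distance from $e_j$ to $\mathbb RM'_j$, we get
$$\|I-M'\|^2\ge n-m\sum_j\frac{d_j}{(Qd)_j}=\kappa+m\langle y,(Q-Q^2)y\rangle+O(\|y\|^3).$$
By Lemma 8 this is at least $\kappa$ for small $y$, a contradiction.

**(3) Fractional parts.** Write $n=32v$ and $k=r+4v+3$, so that $k$ ranges over the integers of $[5v+3,6v+3]$. By (1), $\kappa\equiv-f(k)$ modulo $1$, where $f(k)=32(3v+1)^2/k$. On this interval $f''$ is of exact order $1/v$.

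Van der Corput's estimate [17, Theorem 2.2] states that if $\delta\le|g''|\le C\delta$ on an interval of length $\ell$, then the sum of $e^{2\pi ig(k)}$ over its integers is $O_C(\ell\delta^{1/2}+\delta^{-1/2})$. For each fixed integer $a\ne0$, this gives $\sum_ke^{2\pi iaf(k)}=O_a(\sqrt v)=o(v)$. By Weyl's criterion, the values of $\kappa$ become equidistributed modulo $1$ as $n\to\infty$. ∎
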